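\documentclass[reprint,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Counting Stable Strategies under Random Payoffs: Delannoy Bounds and Extremal Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a constant environment, a completely mixed evolutionarily stable strategy excludes all others. We ask how many stable strategies a symmetric game with $n$ actions can have when its positive fitness matrix is drawn independently in each generation from $k$ alternatives. All counts refer to games whose equilibria are nondegenerate, which is the generic case. We show that a support of size $s$ carries at most $D(s-1,k-1)$ stochastic Nash equilibria, where $D$ denotes the Delannoy numbers. For every $n$ and $k$, and suitable environmental probabilities, we construct a game attaining this bound on all supports at once. When $k\ge n$, all its equilibria are stochastically evolutionarily stable (SES). This gives the exact maximal number of SES for $k\ge n$, which is asymptotic to $8^n/(6\sqrt{\pi n})$ when $k=n$. We also treat games with few environments. The maximal number of completely mixed SES is exactly $2n-1$ for $k=2$, and is asymptotic to the Delannoy bound for each fixed $k$. For each fixed $k\ge2$, the maximal total number of SES is $2^{n+O(\log n)}$.
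\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A game can have several strategies that resist invasion, and their number measures how strongly the outcome of evolution may depend on history. For a fixed matrix game with $n$ actions, this number is restricted by a theorem of Bishop and Cannings \cite{BC}: the support of an evolutionarily stable strategy (ESS) \cite{MSP} cannot contain the support of another. A completely mixed ESS is therefore the only ESS, and Sperner's theorem limits the total to $\binom{n}{\lfloor n/2\rfloor}$ \cite{VC}. The true maximum is unknown. The constructions of Bomze \textit{et al.}\ \cite{BSU} have about $c^n$ ESS, with $c$ slightly below $3/2$.

When payoffs fluctuate between generations, the corresponding notion is that of a stochastically evolutionarily stable strategy (SES), due to Zheng \textit{et al.}\ \cite{Zheng} and Feng \textit{et al.}\ \cite{Feng}. Li \textit{et al.}\ \cite{Li} introduced the stochastic Nash equilibrium (SNE). They also found a game with two actions and two environments that has two completely mixed SES, so the Bishop--Cannings theorem does not carry over. Kroumi \cite{Kroumi} recently treated any finite number of actions, proving that an SNE exists, identifying its best replies, and characterizing when it is SES. That characterization is necessary and sufficient, so it settles the stability of any given resident. The existence theorem, however, says only that there is at least one equilibrium. We know of no earlier bound on their number, and of no construction with a growing number of completely mixed SES.

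Here we determine how far the existence theorem is from a uniqueness theorem. The answer depends on the number $k$ of environments. In a generic game, a support of size $s$ carries at most $D(s-1,k-1)$ SNE, where $D(a,b)$ is the Delannoy number. A single game attains these bounds on all $2^n-1$ supports, and when $k\ge n$ all its equilibria are SES. With five actions and five environments, for example, the generic maximum is $1471$ SES, of which $321$ are completely mixed. A constant environment allows at most ten ESS.

When $k<n$, a completely mixed SNE always has tied mutants, and their fate depends on frequency-dependent terms. We give a second construction for this range. It attains the bound for completely mixed SES exactly when $k=2$, and asymptotically for every fixed $k$. It also produces $2^{n-1}$ SES with only two environments, more than any deterministic game can have when $n\ge3$. In these games selection is arbitrarily weak and the mean matrix has a unique symmetric equilibrium.

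Our upper bound follows the approach of McKelvey and McLennan \cite{MM}, who showed that a count of complex roots is sharp for totally mixed Nash equilibria of normal-form games. The present equations are more constrained: the same positive entries appear in their numerators and denominators, and the solutions must also pass an invasion test. Our first construction separates scales in the spirit of Viro's method \cite{Sturmfels}. The second embeds triangular polynomial systems in games. One of these systems uses repeated folding, a device familiar from parametric linear programming \cite{Murty} and from neural networks \cite{Telgarsky}. Delannoy numbers also occur in a different problem, that of constructing bimatrix games with many Nash equilibria \cite{vS,ITvS}.

\section{Model and equilibrium conditions}\label{sec:model}

We use the model of \cite{Kroumi} with finitely many environments. A \emph{game of size $(n,k)$}, with $n\ge2$ and $k\ge1$, consists of probabilities $p_1,\ldots,p_k>0$ summing to one and $n\times n$ matrices $A_1,\ldots,A_k$ with positive entries. The fitness matrices $A(t)$ are independent, and $A(t)=A_i$ with probability $p_i$. Strategies belong to the simplex $\Delta_{n-1}$. The \emph{support} of $x$ is $\{j:x_j>0\}$, and $x$ is \emph{completely mixed} if its support contains every action.

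A mutant $y$ competes with a resident $x$ in an infinite population. Its frequency satisfies
\[
q_{t+1}=q_t\,\frac{y^{\T}A(t)\bar x_t}{\bar x_t^{\T}A(t)\bar x_t},
\qquad \bar x_t=(1-q_t)x+q_ty.
\]
The resident is \emph{SES} if, for every $y\ne x$ and every sufficiently small $\varepsilon>0$, the probability that $q_t$ stays below $\varepsilon$ and converges to zero tends to one as $q_0\to0$.

Write $c_i(x)=x^{\T}A_ix$. The invasion exponent is
\[
Q(y,x)=\sum_{i=1}^kp_i\log\frac{y^{\T}A_ix}{c_i(x)}.
\]
The resident is an \emph{SNE} if $Q(y,x)\le0$ for all $y$. A mutant $y\ne x$ is then \emph{tied} if $Q(y,x)=0$, and the SNE is \emph{strong} if it has no tied mutant. We use two facts from \cite[Results 1, 2, and 8]{Kroumi}. The strict-sign test in the second goes back to \cite{Zheng,Feng}.
\begin{enumerate}
\item[(F1)] Every SES is an SNE. At an SNE $x$, a mutant $y\ne x$ is tied if and only if $(y-x)^{\T}A_ix=0$ for every $i$.
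\item[(F2)] For a tied mutant $y=x+h$, set
\begin{equation}\label{eq:H}
H(y,x)=-\sum_{i=1}^kp_i\frac{h^{\T}A_ih}{c_i(x)}.
\end{equation}
An SNE is SES if $H>0$ for all tied mutants, in particular if it is strong. It is not SES if $H<0$ for some tied mutant.
\end{enumerate}

The function $Q(\cdot,x)$ is concave, and its gradient at $y=x$ is
\begin{equation}\label{eq:g}
g(x)=\sum_{i=1}^kp_i\frac{A_ix}{c_i(x)}.
\end{equation}
We regard $g$ as a rational map on $\R^n$. It is homogeneous of degree $-1$ and satisfies $x^{\T}g(x)=1$. Hence a strategy with support $S$ is an SNE if and only if
\begin{equation}\label{eq:SNE}
g_j(x)=1\ \ (j\in S),\qquad g_j(x)\le1\ \ (j\notin S).
\end{equation}
A nonnegative vector with support $S$ that satisfies these equalities automatically has $\1^{\T}x=1$.

We call an SNE \emph{regular} if the inequalities in \eqref{eq:SNE} are strict and the matrix $(\partial g_j/\partial x_l)_{j,l\in S}$ is nonsingular. A game is \emph{regular} if all its SNE are regular. Let $N(n,k)$ be the largest number of SES in a regular game of size $(n,k)$, and let $N^\circ(n,k)$ be the largest number of completely mixed SES. Some nondegeneracy condition is needed for these numbers to be finite, as Section~\ref{sec:continuum} shows.

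\section{The maximal number of equilibria}\label{sec:max}

The Delannoy numbers are
\begin{equation}\label{eq:D}
D(a,b)=\sum_{j\ge0}2^j\binom aj\binom bj,\qquad a,b\ge0.
\end{equation}
With the convention $D(-1,b)=0$, they satisfy
\begin{equation}\label{eq:Drec}
D(a,b)=D(a-1,b)+D(a,b-1)+D(a-1,b-1)
\end{equation}
for $a\ge0$ and $b\ge1$. Define
\begin{equation}\label{eq:T}
\begin{aligned}
T(n,k)&=\sum_{s=1}^n\binom nsD(s-1,k-1)\\
&=(-1)^k+2^n\sum_{j=0}^{k-1}(-1)^{k-1-j}\binom{n-1+j}{j}.
\end{aligned}
\end{equation}
For instance, $T(n,1)=2^n-1$ and $T(n,2)=(n-1)2^n+1$.

\begin{result}\label{res:upper}
Fix $n$, $k$, and the probabilities $p_i$.
\begin{enumerate}
\item[(i)] The game is regular for Lebesgue-almost every choice of $(A_1,\ldots,A_k)$.
\item[(ii)] Every game has at most $D(s-1,k-1)$ regular SNE with a given support of size $s$. In particular, a regular game has at most $T(n,k)$ SNE.
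\end{enumerate}
\end{result}

The proof is in Appendix~\ref{app:upper}, together with the formulas for $T$. The bound counts complex solutions of the equalities in \eqref{eq:SNE}, one support at a time. It takes no account of whether these solutions are real, positive, or resistant to absent actions. The next result shows that all of them can have these properties in the same game.

\begin{result}\label{res:sharp}
For every $n\ge2$ and $k\ge1$, there are probabilities $p_1,\ldots,p_k$ and a nonempty open set of tuples of positive matrices in which every regular game has the following properties.
\begin{enumerate}
\item[(i)] Each nonempty $S\subseteq\{1,\ldots,n\}$ is the support of exactly $D(|S|-1,k-1)$ SNE.
\item[(ii)] These SNE are strong, and hence SES, if $|S|\le k$. They are not SES if $|S|>k$.
\end{enumerate}
Consequently, for all $k\ge n$,
\begin{equation}\label{eq:exact}
N^\circ(n,k)=D(n-1,k-1),\qquad N(n,k)=T(n,k).
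\end{equation}
In particular, $N(n,n)\sim8^n/(6\sqrt{\pi n})$ as $n\to\infty$.
\end{result}

In the construction, each environment is close to a pure coordination game. The environments are added one at a time. Each new one is very rare, and its coordination payoffs increase very steeply with the index of the action. At a new equilibrium, one pivotal action accounts for almost all reproduction in the new environment, while the actions above it persist at tiny frequencies. The pivot is either part of an old equilibrium or is maintained by the new environment alone. Summing these two possibilities over all pivots gives the recurrence \eqref{eq:Drec}. Appendix~\ref{app:sharp} contains the proof.

\section{Stable strategies with few environments}\label{sec:few}

For $k<n$, Result~\ref{res:sharp} gives the maximal number of SNE, but the equilibria it constructs on large supports are unstable. One might therefore expect stability to impose a much smaller bound when $k$ is fixed and $n$ grows. The next two results exclude this. They hold for any environmental probabilities, including equal ones.

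\begin{result}\label{res:interior}
Let $2\le k\le n$, and fix the probabilities $p_i$. There are regular games, with all entries arbitrarily close to $1$, that have at least
\begin{equation}\label{eq:interior}
2^{k-1}\binom{n-1}{k-1}+1
\end{equation}
completely mixed SES, although the mean matrix $\sum_ip_iA_i$ has a unique symmetric Nash equilibrium. Consequently,
\[
N^\circ(n,2)=2n-1,
\]
and, for each fixed $k\ge2$, as $n\to\infty$,
\[
N^\circ(n,k)=\bigl(1+O(n^{-1})\bigr)D(n-1,k-1)\sim\frac{(2n)^{k-1}}{(k-1)!}.
\]
\end{result}

The consequences follow from Result~\ref{res:upper}. Indeed, \eqref{eq:interior} is the sum of the terms $j=0$ and $j=k-1$ in \eqref{eq:D} for $D(n-1,k-1)$. There are no other terms when $k=2$, and the others are $O(n^{k-2})$ for fixed $k$.

\begin{result}\label{res:total}
Let $n\ge2$ and $k\ge2$, and fix the probabilities $p_i$. There are regular games, with all entries arbitrarily close to $1$, in which every set of actions containing action $n$ is the support of an SES, although the mean matrix has a unique symmetric Nash equilibrium. Consequently,
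\begin{equation}\label{eq:total}
2^{n-1}\le N(n,k)\le2^n\binom{n+k-2}{k-1},
\end{equation}
and $N(n,k)^{1/n}\to2$ as $n\to\infty$ for each fixed $k\ge2$.
\end{result}

Both results use a mean game that opposes every tied mutant, combined with fluctuations that are nearly zero-sum. The weights $p_i/c_i(x)$ in \eqref{eq:g} depend on the resident, so different residents experience different averages of these fluctuations. This creates many equilibria. A zero-sum term contributes nothing to $h^{\T}A_ih$, and all the equilibria can therefore keep the stability supplied by the mean game. Appendix~\ref{app:embed} develops the construction, and Appendix~\ref{app:systems} applies it to the two results.

\section{Examples}\label{sec:examples}

\subsection{Five stable strategies with two actions}

Take two equally likely environments with
\[
A_1=\begin{pmatrix}14&1\\1&2\end{pmatrix},\qquad
A_2=\begin{pmatrix}2&1\\1&14\end{pmatrix}.
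\]
Then
\[
g_1(x)-g_2(x)=\frac{2(x_1-x_2)(2x_1-5x_2)(5x_1-2x_2)}{c_1(x)c_2(x)}.
\]
The SNE are given by $x_1\in\{0,\frac27,\frac12,\frac57,1\}$, and all are regular. By (F1), a tie would require both $13x_1=x_2$ and $x_1=13x_2$. Thus all five are strong, and the game attains $N(2,2)=5$ and $N^\circ(2,2)=3$. Neither matrix, nor their mean, has a mixed ESS. Table~\ref{tab:values} lists the next values.

\begin{table}[h]
\caption{Exact maxima for regular games with $k=n$, compared with Sperner's upper bound for a constant environment.}
\label{tab:values}
\begin{ruledtabular}
\begin{tabular}{lrrrr}
$n$&2&3&4&5\\ \hline
Upper bound for ESS&2&3&6&10\\
Completely mixed SES&3&13&63&321\\
All SES&5&31&209&1471
\end{tabular}
\end{ruledtabular}
\end{table}

\subsection{A degenerate game in which every strategy is stable}\label{sec:continuum}

Let $e_j$ denote the pure strategies, and let $A(t)$ be uniformly distributed on the matrices
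\[
\1\1^{\T}\pm\tfrac12(e_je_l^{\T}-e_le_j^{\T}),\qquad j<l.
\]
On the simplex, $c_i(x)=1$ and $g(x)=\1$, so every strategy is an SNE. A tie requires $y_jx_l=y_lx_j$ for all $j<l$, which forces $y=x$. Every strategy is therefore SES, and regularity cannot simply be dropped from our bounds.

\section{Discussion}\label{sec:discussion}

With $k$ environments, the uniqueness of a completely mixed ESS is replaced, in regular games, by the bound $D(n-1,k-1)$. For SNE, this bound and the total bound $T(n,k)$ are exact for all $n$ and $k$. Thus the existence theorem of \cite{Kroumi} admits no better generic upper bound in terms of these two parameters. Requiring evolutionary stability does not lower either bound when $k\ge n$. For fixed $k\ge2$, it changes neither the leading term of the first bound nor the exponential growth rate of the second.

These multiplicities survive small changes in the payoffs, since all the equilibria involved are regular and are classified by strict inequalities. They also cannot be detected from the mean game. In Result~\ref{res:total}, that game has one symmetric equilibrium, while arbitrarily small fluctuations of a nearly neutral game support exponentially many SES.

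Several questions remain. We have not determined $N^\circ(n,k)$ exactly for $3\le k<n$, and for fixed $k$ the two sides of \eqref{eq:total} differ by a factor of order $n^{k-1}$. The probabilities in Result~\ref{res:sharp} are very unequal, and we do not know whether equal probabilities always suffice. Finally, we have counted residents that resist rare mutants one at a time. How many of them can be reached through successive small mutations is a separate question.

\appendix

\section{Proof of Result~\ref{res:upper}}\label{app:upper}

We identify $\R^S$ with the vectors in $\R^n$ that vanish outside $S$.

\subsection{Almost every game is regular}

Fix a nonempty set $S$, and consider
\[
(A_1,\ldots,A_k,x)\longmapsto g(x)\in\R^n
\]
for positive matrices and $x\in\R^S_{>0}$. Varying $A_1$ in the direction of an antisymmetric matrix $\Omega$ leaves $c_1(x)$ unchanged, so the derivative in this direction is $p_1\Omega x/c_1(x)$. These vectors fill $x^\perp$: for $v\perp x$, the matrix $\Omega=vx^{\T}-xv^{\T}$ gives $\Omega x=\|x\|^2v$. Varying $x$ in the direction $x$ gives the derivative $-g(x)$, which is not in $x^\perp$. The map is therefore a submersion.

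By the parametric transversality theorem \cite{GP}, for almost every tuple of matrices, $\1$ is a regular value of each map
\[
\R^S_{>0}\longrightarrow\R^{S'},\qquad x\longmapsto(g_j(x))_{j\in S'}.
\]
Taking $S'=S$ shows that the Jacobian is nonsingular at every SNE with support $S$. For $S'=S\cup\{l\}$ with $l\notin S$, the target has larger dimension than the domain, so a regular value is not attained. Hence $g_l(x)\ne1$ at these SNE. There are finitely many pairs $S,S'$, which proves part~(i).

\subsection{The Delannoy bound}

We use the bihomogeneous B\'ezout theorem \cite{MS}. Suppose that $a+b$ bihomogeneous polynomials on $\mathbb{CP}^a\times\mathbb{CP}^b$ have bidegrees $(\alpha_l,\beta_l)$. Then the number of their isolated common zeros is at most the coefficient of $X^aY^b$ in $\prod_l(\alpha_lX+\beta_lY)$.

Let $|S|=s$ and fix $j_0\in S$. On $\mathbb{CP}^{s-1}\times\mathbb{CP}^{k-1}$, with coordinates $(x_j)_{j\in S}$ and $(\lambda_i)_{i\le k}$, consider
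\begin{subequations}\label{eq:bihom}
\begin{align}
\sum_i\lambda_i\bigl[(A_ix)_j-(A_ix)_{j_0}\bigr]&=0,\quad j\in S\setminus\{j_0\},\label{eq:bihomA}\\
\lambda_ic_i(x)/p_i-\lambda_1c_1(x)/p_1&=0,\quad 2\le i\le k.\label{eq:bihomB}
\end{align}
\end{subequations}
A regular SNE $x^\ast$ with support $S$ gives a solution with $\lambda_i=p_i/c_i(x^\ast)$.

This solution is isolated. To see this, take a nearby complex solution, normalized by $\1^{\T}x=1$. All $c_i(x)$ are nonzero, so \eqref{eq:bihomB} makes $\lambda$ proportional to $(p_i/c_i(x))_i$. Equation~\eqref{eq:bihomA} then says that the numbers $g_j(x)$, $j\in S$, are equal. Their common value is $1$ because $x^{\T}g(x)=1$. The holomorphic inverse function theorem gives $x=x^\ast$.

The system has $s-1$ equations of bidegree $(1,1)$ and $k-1$ of bidegree $(2,1)$. The coefficient of $X^{s-1}Y^{k-1}$ in
\[
(X+Y)^{s-1}(2X+Y)^{k-1}
\]
is $\sum_j2^j\binom{s-1}j\binom{k-1}j=D(s-1,k-1)$. This proves part~(ii).

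\subsection{Formulas for the total}

Equation~\eqref{eq:D} gives
\[
\sum_{b\ge0}D(a,b)z^b=\frac{(1+z)^a}{(1-z)^{a+1}},
\]
which implies \eqref{eq:Drec}. Summing over supports yields
\[
(1+z)\sum_{k\ge1}T(n,k)z^{k-1}=\frac{2^n}{(1-z)^n}-1.
\]
This proves the second expression in \eqref{eq:T}. For $k\ge2$, it also gives
\[
T(n,k)+T(n,k-1)=2^n\binom{n+k-2}{k-1},
\]
and hence the upper bound in \eqref{eq:total}.

For $k=n$, the ratio of the binomial coefficients with indices $j-1$ and $j$ in \eqref{eq:T} is $j/(n-1+j)\le1/2$. It tends to $1/2$ when $n-j$ is fixed. Dominated convergence therefore gives
\[
T(n,n)\sim\frac23\,2^n\binom{2n-2}{n-1}\sim\frac{8^n}{6\sqrt{\pi n}}.
\]

\section{Proof of Result~\ref{res:sharp}}\label{app:sharp}

We first use the diagonal matrices
\begin{equation}\label{eq:diag}
A_i=\diag(L_i,L_i^2,\ldots,L_i^n),\qquad L_i>0,
\end{equation}
and allow positive weights $p_i$ with any sum. Formula \eqref{eq:g} becomes
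\[
g_j(x)=\sum_{i=1}^kp_i\frac{L_i^jx_j}{\sum_lL_i^lx_l^2}.
\]
This map is smooth on $\R^n\setminus\{0\}$, and
\begin{equation}\label{eq:vanish}
g_j(x)=0\quad\text{whenever }x_j=0.
\end{equation}
A solution of a square system is \emph{simple} if the Jacobian there is nonsingular. An \emph{$S$-root} is a simple solution in $\R^S_{>0}$ of the equations $g_j(x)=1$, $j\in S$.

\begin{lemma}\label{lem:diag}
For every $k\ge1$, there are positive weights $p_1,\ldots,p_k$ and distinct positive numbers $L_1,\ldots,L_k$ such that there are at least $D(|S|-1,k-1)$ $S$-roots for every nonempty $S$.
\end{lemma}

\begin{proof}
For $k=1$, take $p_1=L_1=1$. If $|S|=s$, the vector with $x_j=1/s$ on $S$ is a solution. Its Jacobian is $sI-2\1\1^{\T}$, whose eigenvalues lie in $\{s,-s\}$.

Suppose that the claim holds for $k$, with the map $g$. Adding an environment with weight $\rho$ and parameter $L$ gives the equations
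\begin{equation}\label{eq:new}
g_j(x)+\rho\,\frac{L^jx_j}{\sum_{l\in S}L^lx_l^2}=1,\qquad j\in S.
\end{equation}
We choose $\rho$ first and $L$ afterwards.

\textbf{\emph{Choice of the weight.}} Let $U$ be a nonempty set of $r$ actions, with largest element $m$. On $\R^U_{>0}$, consider
\begin{equation}\label{eq:aux}
\begin{aligned}
g_j(x)&=1,\qquad j\in U\setminus\{m\},\\
g_m(x)+\rho/x_m&=1.
\end{aligned}
\end{equation}
At $\rho=0$, every $U$-root of $g$ is a simple solution. The implicit function theorem therefore gives $D(r-1,k-1)$ simple positive solutions for small $\rho>0$.

If $r\ge2$, we obtain more solutions by substituting $x_m=\rho v$. The last equation becomes $g_m(x)+1/v=1$, and the system is smooth at $\rho=0$ when $v$ and the other coordinates are positive. By \eqref{eq:vanish}, it reduces there to the equations of $g$ on $U\setminus\{m\}$, together with $1/v=1$. Each $(U\setminus\{m\})$-root, with $v=1$, is thus a simple solution. This gives $D(r-2,k-1)$ simple positive solutions of \eqref{eq:aux} for small $\rho>0$. They differ from the previous ones because their coordinate $x_m$ tends to zero with $\rho$.

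There are finitely many sets $U$. We can therefore fix $\rho>0$ so that, for all of them, \eqref{eq:aux} has at least
\begin{equation}\label{eq:auxcount}
D(r-1,k-1)+D(r-2,k-1)
\end{equation}
simple positive solutions.

\textbf{\emph{Choice of the matrix.}} Fix $S$ and a pivot $m\in S$. Put $U=\{j\in S:j\le m\}$ and $\tau=1/L$. For $j\in S\setminus U$, substitute $x_j=\tau^{j-m}v_j$. After division by $L^m$, the denominator in \eqref{eq:new} is
\[
x_m^2+\sum_{l\in U\setminus\{m\}}\tau^{m-l}x_l^2+\sum_{l\in S\setminus U}\tau^{l-m}v_l^2.
\]
The numerator is $\tau^{m-j}x_j$ for $j\in U$, and $v_j$ for $j\in S\setminus U$. The system is therefore smooth at $\tau=0$ wherever $x_m>0$.

At $\tau=0$, the equations indexed by $U$ are exactly \eqref{eq:aux} and do not involve $v$. By \eqref{eq:vanish}, the remaining equations are
\[
\rho v_j/x_m^2=1,\qquad j\in S\setminus U.
\]
Each simple positive solution of \eqref{eq:aux} extends to a positive solution with $v_j=x_m^2/\rho$. The extended Jacobian is block triangular with nonsingular diagonal blocks. By the implicit function theorem, each such solution continues to small $\tau>0$. The substitution is invertible for $\tau>0$, so we obtain simple positive solutions of \eqref{eq:new}.

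As $\tau\to0$, these solutions converge to the solutions of \eqref{eq:aux} from which they came, which have support $U$. Hence they are distinct for small $\tau$, including those from different pivots. Choose one large $L$, different from $L_1,\ldots,L_k$, that works for all $S$ and $m$.

\textbf{\emph{The count.}} As $m$ runs through $S$, the size $r$ of $U$ runs from $1$ to $s=|S|$. By \eqref{eq:Drec}, the sum of \eqref{eq:auxcount} is
\[
\sum_{r=1}^s\bigl[D(r-1,k)-D(r-2,k)\bigr]=D(s-1,k).
\]
This is the claim for $k+1$ environments.
\end{proof}

\begin{proof}[\textbf{Proof of Result~\ref{res:sharp}}]
Divide the weights and the roots in Lemma~\ref{lem:diag} by $\sum_ip_i$. By homogeneity, we obtain probabilities and roots in the simplex. Select $D(|S|-1,k-1)$ roots for each $S$. At each selected root $x$, the following properties hold.
\begin{enumerate}
\item[(a)] We have $g_j(x)<1$ for $j\notin S$, by \eqref{eq:vanish}.
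\item[(b)] We have $h^{\T}A_ih>0$ for all $h\ne0$ and all $i$.
\item[(c)] If $|S|\le k$, the only $h\in\R^S$ with $h^{\T}A_ix=0$ for all $i$ is $h=0$.
\end{enumerate}
For (c), the polynomial $\sum_{j\in S}h_jx_jL^j$ vanishes at the $k$ distinct positive numbers $L_i$. By Descartes' rule of signs, a nonzero polynomial with at most $k$ terms has at most $k-1$ positive roots. Hence $h=0$.

The selected roots continue, as distinct simple roots with the same supports, to a neighborhood of the tuple \eqref{eq:diag} in the space of all real matrix tuples. Properties (a)--(c) are open conditions, so they hold throughout a smaller open neighborhood. The positive tuples in this neighborhood form the required nonempty open set. For each of them, the continued roots are regular SNE. If the game is regular, Result~\ref{res:upper} shows that there are no other SNE. This proves part~(i).

Suppose that $|S|\le k$ and that $y$ is tied with $x$. By (F1), $y^{\T}g(x)=1$. Property (a) implies $y\in\R^S$, and (c) then gives $y=x$, a contradiction. Thus $x$ is strong.

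If $|S|>k$, choose a nonzero $h\in\R^S$ with $h^{\T}A_ix=0$ for all $i$. Then $\1^{\T}h=h^{\T}g(x)=0$. For small $t>0$, the vector $x+th$ is a tied mutant, and (b) gives $H(x+th,x)<0$. Thus $x$ is not SES. This proves part~(ii), and \eqref{eq:exact} follows from Result~\ref{res:upper}.
\end{proof}

\section{Embedding triangular systems in games}\label{app:embed}

We begin with a test for regularity that uses only directions within the simplex.

\begin{lemma}\label{lem:tangent}
Let $x$ be an SNE with support $S$, and let $J=(\partial g_j/\partial x_l)_{j,l\in S}$. If $J$ is singular, there is a nonzero $h\in\R^S$ with $\1^{\T}h=0$ and $Jh=0$.
\end{lemma}

\begin{proof}
Differentiating $x^{\T}g(x)=1$ gives $x^{\T}J=-\1^{\T}$ on $\R^S$. Hence $Jh=0$ implies $\1^{\T}h=0$.
\end{proof}

Fix the probabilities $p_i$, put $d=n-1$, and let $1\le m\le k-1$. A \emph{triangular system} consists of vectors $b_0,\ldots,b_m\in\R^d$, strictly lower triangular $d\times d$ matrices $B_0,\ldots,B_m$, and polynomials $\varphi_1,\ldots,\varphi_m$ on $\R^d$. Each $\varphi_r$ is either affine, or quadratic with a positive definite Hessian. Define
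\begin{equation}\label{eq:triangular}
\begin{aligned}
R(u,\mu)&=b_0+B_0u+\sum_{r=1}^m\mu_r(b_r+B_ru),\\
\Psi(u)&=R(u,\varphi(u))-u.
\end{aligned}
\end{equation}

We replace the triangular matrices by antisymmetric ones. For $0<\theta<1$, set
\begin{gather*}
W=\diag(\theta,\theta^2,\ldots,\theta^d),\qquad\gamma=\theta^d,\\
G_r(u)=Wb_r+(WB_r-B_r^{\T}W)u,
\end{gather*}
and define
\begin{align}
f(u)&=G_0(u)-Wu\nonumber\\
&\quad+\sum_{r=1}^m\varphi_r(u)\Bigl[G_r(u)-\frac{\gamma^2}2\nabla\varphi_r(u)\Bigr],\label{eq:f}\\
\Gamma(u)&=W+\frac{\gamma^2}2\sum_{r=1}^m\varphi_r(u)\nabla^2\varphi_r.\label{eq:Gamma}
\end{align}

\begin{lemma}\label{lem:antisym}
As $\theta\to0$, the map $W^{-1}f$ converges to $\Psi$ in $C^1$ on compact sets. For all sufficiently small $\theta$, the matrix $\Gamma(u)$ is positive definite for every $u\in\R^d$.
\end{lemma}

\begin{proof}
We have
\[
W^{-1}G_r(u)=b_r+B_ru-W^{-1}B_r^{\T}Wu.
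\]
The $(j,l)$ entry of the last matrix is $\theta^{l-j}(B_r)_{lj}$. It vanishes unless $l>j$, so the matrix tends to zero. Also, $\|\gamma^2W^{-1}\|=\theta^d\to0$. The coefficients of the polynomial map $W^{-1}f$ thus converge to those of $\Psi$.

If $\varphi_r$ is affine, its term in \eqref{eq:Gamma} vanishes. Otherwise, $\varphi_r$ is bounded below and its Hessian is a fixed positive definite matrix. The smallest eigenvalue of $\Gamma(u)$ is therefore at least $\theta^d-C\theta^{2d}$, with $C$ independent of $u$ and $\theta$.
\end{proof}

Fix $\kappa\ge0$ and $I\subseteq\{1,\ldots,d\}$. We call $u$ an \emph{$I$-solution} of a smooth map $\psi:\R^d\to\R^d$ if
\begin{equation}\label{eq:Isol}
\begin{aligned}
u_j>-\kappa,\quad\psi_j(u)&=0&&(j\in I),\\
u_j=-\kappa,\quad\psi_j(u)&<0&&(j\notin I),
\end{aligned}
\end{equation}
and $(\partial\psi_j/\partial u_l)_{j,l\in I}$ is nonsingular. The last condition is empty if $I=\varnothing$. Such solutions are unchanged when the components of $\psi$ are multiplied by positive constants. By the implicit function theorem, they persist under small $C^1$ perturbations.

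\begin{lemma}\label{lem:embed}
Fix $\theta$ such that $\Gamma$ is positive definite everywhere. Let $\eta\in\R^d$ and $\kappa\ge0$, and take finitely many distinct $I$-solutions of $f+\eta$, where $I$ may vary. There are regular games, with the given probabilities and all entries arbitrarily close to $1$, in which these solutions correspond to distinct SES with supports $I\cup\{n\}$. The mean matrix of each game has a unique symmetric Nash equilibrium.
\end{lemma}

\begin{proof}
\textbf{\emph{The game.}} Since $m\le k-1$, there are functions $\xi_1,\ldots,\xi_m$ of the environment with $\E[\xi_r]=0$ and $\E[\xi_r\xi_{r'}]=\delta_{rr'}$. For $\varepsilon>0$, define the random functions
\begin{align*}
c(u)&=1-\varepsilon\gamma\sum_{r=1}^m\xi_r\varphi_r(u)-\varepsilon^2u^{\T}Wu,\\
\Phi(u)&=\varepsilon\sum_{r=1}^m\xi_r\Bigl[\gamma^{-1}G_r(u)-\frac\gamma2\nabla\varphi_r(u)\Bigr]\\
&\quad+\varepsilon^2\bigl[G_0(u)-Wu+\eta\bigr].
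\end{align*}
The map $\Phi$ is affine. Let $M$ be its linear part. The linear parts of the $G_r$ are antisymmetric, so
\begin{equation}\label{eq:M}
z^{\T}Mz=-\frac{\varepsilon\gamma}2\sum_{r=1}^m\xi_r\,z^{\T}\nabla^2\varphi_r\,z-\varepsilon^2z^{\T}Wz.
\end{equation}
This is the quadratic part of $c(z)$. Hence $c(u)-u^{\T}\Phi(u)$ is affine, and
\[
\pi(v,u)=c(u)+(v-u)^{\T}\Phi(u)
\]
is affine in each argument separately.

Give the simplex the coordinates
\[
u(x)=(\omega x_j-\kappa)_{j\le d}.
\]
Choose $\omega$ so large that all the given solutions correspond to strategies with $x_n>0$. Define the random matrix $A$ by
\[
A_{jl}=\pi\bigl(u(e_j),u(e_l)\bigr).
\]
It takes one value $A_i$ in each environment, and $y^{\T}Ax=\pi(u(y),u(x))$ for all strategies $x,y$. Its entries tend to $1$ as $\varepsilon\to0$.

\textbf{\emph{Equilibria.}} All parameters except $\varepsilon$ are now fixed. Uniformly in $C^1$ on the simplex,
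\begin{equation}\label{eq:inverse}
\frac1{c(u)}=1+\varepsilon\gamma\sum_{r=1}^m\xi_r\varphi_r(u)+O(\varepsilon^2).
\end{equation}
With $u=u(x)$, we have $x^{\T}Ax=c(u)$ and $(Ax)_j-(Ax)_n=\omega\Phi_j(u)$. Orthonormality of the $\xi_r$ gives
\begin{equation}\label{eq:limit}
g_j(x)-g_n(x)=\omega\varepsilon^2\bigl[f_j(u)+\eta_j+O(\varepsilon)\bigr],
\end{equation}
again in $C^1$.

For small $\varepsilon$, each given solution therefore continues to an $I$-solution of $(g_j-g_n)_{j\le d}$, regarded as a function of $u$. These solutions are distinct and have $x_n>0$. Since $x^{\T}g(x)=1$, each is an SNE with support $I\cup\{n\}$ and strict inequalities in \eqref{eq:SNE}. It is regular by Lemma~\ref{lem:tangent}, because a nonzero null vector of $J$ with sum zero would give a null vector of the Jacobian in the definition of an $I$-solution.

\textbf{\emph{Stability.}} For $\1^{\T}h=0$, put $z=\omega(h_j)_{j\le d}$. Then $h^{\T}Ah=z^{\T}Mz$. Equations \eqref{eq:M} and \eqref{eq:inverse} yield
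\[
\E\Bigl[\frac{h^{\T}Ah}{x^{\T}Ax}\Bigr]
=-\varepsilon^2\bigl[z^{\T}\Gamma(u)z+O(\varepsilon\|z\|^2)\bigr],
\]
uniformly in $x$. For small $\varepsilon$, this is negative for every strategy $x$ and every such $h\ne0$. By (F2), every SNE of the game is SES.

The mean matrix $\bar A$ satisfies $h^{\T}\bar Ah=-\varepsilon^2z^{\T}Wz<0$ for these $h$. If $x$ and $y$ are symmetric Nash equilibria of $\bar A$, adding their equilibrium inequalities gives $(x-y)^{\T}\bar A(x-y)\ge0$. Hence $x=y$.

Both negativity conditions, and the finitely many regular SNE, persist under small changes of the matrices. By Result~\ref{res:upper}(i), an arbitrarily small change makes the game regular.
\end{proof}

\section{Proofs of Results~\ref{res:interior} and \ref{res:total}}\label{app:systems}

\subsection{Completely mixed SES from polynomial factorizations}

Let $m=k-1\le d$. We first find a triangular system with $2^m\binom dm$ simple zeros.

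Write
\[
P(t)=\prod_{j=1}^d(1-jt)=\sum_{j=0}^dP_jt^j.
\]
With the conventions $u_0=1$ and $u_j=0$ for $j<0$, set
\[
R_j(u,\mu)=P_j+\sum_{r=1}^m\mu_ru_{j-r},\qquad1\le j\le d.
\]
This has the form \eqref{eq:triangular}. The equation $u=R(u,\mu)$ has a unique solution $u=\hat u(\mu)$, which is polynomial in $\mu$. In terms of
\[
a(t)=1-\sum_{r=1}^m\mu_rt^r,\qquad U(t)=\sum_{j=0}^du_jt^j,
\]
the equation reads
\begin{equation}\label{eq:factor}
a(t)U(t)\equiv P(t)\pmod{t^{d+1}}.
\end{equation}

Let $Z(\mu)\in\R^m$ consist of the last $m$ coordinates of $\hat u(\mu)$. Choosing $a$ to be a product of $m$ of the $d$ linear factors of $P$ gives $U=P/a$, of degree $d-m$. This produces $\binom dm$ distinct zeros of $Z$.

Each of these zeros is simple. Suppose that the derivative of $Z$ vanishes in a direction $\dot\mu$, and use dots for derivatives in that direction. Then $\deg\dot U\le d-m$ and $\deg\dot a\le m$. Thus $\dot aU+a\dot U$ has degree at most $d$, and \eqref{eq:factor} shows that it is zero. The polynomials $a$ and $U$ are coprime, so $a$ divides $\dot a$. Since $\deg a=m$, the polynomial $\dot a$ is a constant multiple of $a$. Finally, $\dot a(0)=0$ and $a(0)=1$ give $\dot\mu=0$.

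By the inverse function theorem, for small $\delta>0$ each of the $2^m$ points $(\pm\delta,\ldots,\pm\delta)$ has a preimage under $Z$ near each of these zeros. The map $\mu\mapsto(Z_r(\mu)^2-\delta^2)_{r\le m}$ therefore has at least $2^m\binom dm$ simple zeros. For $\sigma>0$, define
\[
\varphi_r(u)=\frac{u_{d-m+r}^2-\delta^2}{\sigma}+\|u\|^2.
\]
These quadratics have positive definite Hessians, and
\[
\sigma\bigl[\varphi_r(\hat u(\mu))-\mu_r\bigr]
=Z_r(\mu)^2-\delta^2+\sigma\bigl(\|\hat u(\mu)\|^2-\mu_r\bigr).
\]
Fix $\sigma$ so small that $\mu\mapsto\varphi(\hat u(\mu))-\mu$ has at least $2^m\binom dm$ simple zeros.

Each such zero gives a zero $u=\hat u(\mu)$ of $\Psi$, and these are distinct because $\mu=\varphi(u)$. They are also simple. If $\Psi'(u)h=0$, put $\nu=\varphi'(u)h$. Then
\[
h=(\mathrm{Id}-\partial_uR)^{-1}(\partial_\mu R)\nu=\hat u'(\mu)\nu,
\]
where the inverse exists by triangularity. Hence $\nu=\varphi'(u)\hat u'(\mu)\nu$, which forces $\nu=0$ and $h=0$.

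\begin{proof}[\textbf{Proof of Result~\ref{res:interior}}]
By Lemma~\ref{lem:antisym}, we can fix $\theta$ so that $\Gamma$ is positive definite everywhere and $f$ has at least $2^m\binom dm$ simple zeros. By Sard's theorem, there is an arbitrarily small $\eta$ for which all zeros of $f+\eta$ are simple. Choose it so that those $2^m\binom dm$ zeros persist.

Let $\varphi_r^{(2)}$ be the quadratic part of $\varphi_r$. Since $u^{\T}G_r(u)=u^{\T}Wb_r$, Eq.~\eqref{eq:f} gives
\[
u^{\T}\bigl(f(u)+\eta\bigr)=-\gamma^2\sum_{r=1}^m\varphi_r^{(2)}(u)^2+O(\|u\|^3)
\]
as $\|u\|\to\infty$. Because $\varphi_r^{(2)}(u)\ge\|u\|^2$, this is negative outside a large ball. The Brouwer degree of $f+\eta$ on that ball is therefore $(-1)^d$. Its zeros are simple, so their number is finite and odd.

Since $2^m\binom dm$ is even, there are at least $2^m\binom dm+1$ zeros. For large $\kappa$, they are all $I$-solutions with $I=\{1,\ldots,d\}$. Lemma~\ref{lem:embed} turns them into completely mixed SES.
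\end{proof}

\subsection{Exponentially many supports from the tent map}

\begin{proof}[\textbf{Proof of Result~\ref{res:total}}]
Take $m=1$ and $\kappa=0$. Define affine functions of $(u,\mu)$ by
\[
R_1=\mu,\qquad R_{j+1}=4u_j-2R_j-1\quad(1\le j\le d).
\]
Each $R_j$ depends only on $\mu,u_1,\ldots,u_{j-1}$, so $(R_1,\ldots,R_d)$ has the form \eqref{eq:triangular}. The coefficient of $\mu$ in $R_{d+1}$ is $(-2)^d\ne0$. There is thus a unique affine function $\varphi$ with
\[
R_{d+1}(u,\varphi(u))=0\quad\text{for all }u.
\]

Fix $I\subseteq\{1,\ldots,d\}$. Put $s_j=1$ for $j\in I$ and $s_j=-1$ otherwise, and define backwards
\[
t_{d+1}=0,\qquad t_j=s_j(1+t_{j+1})/2.
\]
For $j\le d$, induction gives $0<|t_j|<1$, with $t_j$ having the sign $s_j$. Set $u_j=\max\{t_j,0\}$ and $\mu=t_1$. Since
\[
4u_j-2t_j-1=2|t_j|-1=t_{j+1},
\]
we have $R_j(u,\mu)=t_j$ for every $j\le d+1$. In particular, $\mu=\varphi(u)$. Thus $\Psi_j(u)=t_j-u_j$, which is zero for $j\in I$ and negative otherwise. This verifies \eqref{eq:Isol}.

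To check nonsingularity, let $h$ be supported on $I$, with $(\Psi'(u)h)_j=0$ for $j\in I$. Write $\dot R_j$ for the derivative of $R_j(u,\varphi(u))$ in the direction $h$. Then $h_j=\dot R_j$ on $I$ and $h_j=0$ elsewhere, so
\[
\dot R_{j+1}=4h_j-2\dot R_j=2s_j\dot R_j.
\]
Since $\dot R_{d+1}=0$, all $\dot R_j$ vanish, and $h=0$.

Hence $\Psi$ has an $I$-solution for each of the $2^d$ sets $I$. By Lemma~\ref{lem:antisym}, the same is true of $f$ for small $\theta$. Lemma~\ref{lem:embed}, with $\eta=0$, gives a regular game with an SES on every support $I\cup\{n\}$. The upper bound in \eqref{eq:total} was proved in Appendix~\ref{app:upper}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BC} D. T. Bishop and C. Cannings, Models of animal conflict, Adv. Appl. Probab. \textbf{8}, 616 (1976).

\bibitem{MSP} J. Maynard Smith and G. R. Price, The logic of animal conflict, Nature \textbf{246}, 15 (1973).

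\bibitem{VC} G. T. Vickers and C. Cannings, Patterns of ESS's I, J. Theor. Biol. \textbf{132}, 387 (1988).

\bibitem{BSU} I. M. Bomze, W. Schachinger, and R. Ullrich, The complexity of simple models: A study of worst and typical hard cases for the standard quadratic optimization problem, Math. Oper. Res. \textbf{43}, 651 (2018).

\bibitem{Zheng} X.-D. Zheng, C. Li, S. Lessard, and Y. Tao, Evolutionary stability concepts in a stochastic environment, Phys. Rev. E \textbf{96}, 032414 (2017).

\bibitem{Feng} T.-J. Feng \textit{et al.}, Stochastic evolutionary stability in matrix games with random payoffs, Phys. Rev. E \textbf{105}, 034303 (2022).

\bibitem{Li} C. Li, T. Feng, X. Zheng, S. Lessard, and Y. Tao, Noise-induced stochastic Nash equilibrium, arXiv:2310.16501.

\bibitem{Kroumi} D. Kroumi, Stochastic evolutionary stability under random payoffs: Beyond first-order invasion tests, arXiv:2611.41637 (2026).

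\bibitem{MM} R. D. McKelvey and A. McLennan, The maximal number of regular totally mixed Nash equilibria, J. Econ. Theory \textbf{72}, 411 (1997).

\bibitem{Sturmfels} B. Sturmfels, Viro's theorem for complete intersections, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) \textbf{21}, 377 (1994).

\bibitem{Murty} K. G. Murty, Computational complexity of parametric linear programming, Math. Program. \textbf{19}, 213 (1980).

\bibitem{Telgarsky} M. Telgarsky, Benefits of depth in neural networks, in \textit{Proceedings of the 29th Conference on Learning Theory} (2016).

\bibitem{vS} B. von Stengel, New maximal numbers of equilibria in bimatrix games, Discrete Comput. Geom. \textbf{21}, 557 (1999).

\bibitem{ITvS} C. Ickstadt, T. Theobald, and B. von Stengel, Equilibrium numbers in non-square bimatrix games, arXiv:2609.24878 (2026).

\bibitem{GP} V. Guillemin and A. Pollack, \textit{Differential Topology} (Prentice-Hall, 1974), Chap.~2.

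\bibitem{MS} A. Morgan and A. Sommese, A homotopy for solving general polynomial systems that respects $m$-homogeneous structures, Appl. Math. Comput. \textbf{24}, 101 (1987).

\end{thebibliography}
\end{document}
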